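# Tight Regret Bounds for Square-Matricized Momentum Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

SMMF (Park and Lee 2024) stores the two momenta of Adam as four vectors and one sign bit per weight. Its regret bound assumes conditions on the compressed momenta that no choice of hyper-parameters can guarantee. We prove a regret bound that needs none of these conditions, and we give matching lower bounds. With $N$ weights, regularization constant $\epsilon$ and $\beta_{2,t}=1-1/t$, the worst-case regret of SMMF is

$$\Theta\Big(N\sum_{t\le T}\beta_{1,t}+N\sqrt T\,\log\big(1+\min\{T,\epsilon^{-1/2}\}\big)\Big).$$

The sum is the cost of factorizing the first momentum, and the logarithm is the cost of factorizing the second. We also determine the rate for every schedule $\beta_{2,t}=1-t^\gamma$ with $-1<\gamma<0$. Finally, we remove both costs without extra memory. A deterministic variant that writes the compression error back into the weights attains the optimal regret $O(N\sqrt T)$ for every constant $\beta_1<1$.

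## 1 Introduction

Adam (Kingma and Ba 2015) keeps two real numbers for each weight, and this state can limit the size of the model being trained. SMMF (Park and Lee 2024) reshapes each momentum tensor into a nearly square matrix. It keeps only a rank-one approximation of the magnitudes, together with the signs of the first momentum.

Park and Lee analyze SMMF in online convex optimization, with step size $\eta/\sqrt t$ and $\epsilon=0$. Write $G_t$ for the gradient, $V_t$ for the second momentum and $D$ for a diameter bound. Up to factors depending on $\beta_1$, the bound derived in their proof is

$$\frac{D^2}{\eta}\sum_{i,j}\sqrt{TV_{T,ij}}+\frac{D^2}{\eta}\sum_{t\le T}\beta_{1,t}\sum_{i,j}\sqrt{tV_{t,ij}}+\zeta_1\zeta_2\sqrt{N\sum_{t\le T}\|G_t\|_F^2}.$$

This result has three limitations.

1. Its condition (a) requires every entry of $tV_t$ to be nondecreasing. Factorization moves mass between entries, and no schedule prevents this (Section 3.1).
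2. The constants $\zeta_1$ and $\zeta_2$, the latter from its condition (b), depend on the compression errors along the trajectory and are not bounded in advance.
3. The middle term has order $N\sum_t\beta_{1,t}\sqrt t$. It is already linear in $T$ for $\beta_{1,t}=\beta_1/\sqrt t$.

In this paper, we remove all three. Theorem 4.1 bounds the regret of unmodified SMMF without (a), (b), $\zeta_1$ or $\zeta_2$, and its momentum term has order $N\sum_t\beta_{1,t}$. Theorem 4.2 shows that this bound is tight in $T$, $N$, $\epsilon$ and the schedule $\beta_{1,t}$. In particular, SMMF has linear regret for every constant $\beta_1>0$.

We then give a variant, SMMF-WB, that stores the same state and permits constant momentum. Theorem 4.3 shows that it preserves the standard regret bound of any diagonal preconditioner, up to a factor $1/(1-\beta_1)$ after tuning.

## 2 Related Work

**Adafactor** (Shazeer and Stern 2018) introduced the row and column factorization that SMMF uses. Its authors observed that the factorization preserves row and column sums, and our analysis starts from this fact. Hong and Lin (2025) prove stationarity rates for Adafactor on smooth non-convex problems. Those results do not concern regret or a compressed first momentum.

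**SM3** (Anil et al. 2019), extreme tensoring (Chen et al. 2020) and row-wise AdaGrad (Zhang, Yu, and Zhao 2026) have regret bounds with sublinear memory. They are analyzed without momentum, and their preconditioners are nondecreasing by design, as in AdaGrad (Duchi, Hazan, and Singer 2011). The preconditioner of SMMF is not monotone, and it can lie far below that of AdaGrad.

**AdamNC** (Reddi, Kale, and Kumar 2018) is uncompressed Adam with a schedule such as $\beta_{2,t}=1-1/t$. Alacaoglu et al. (2020) prove that it has regret $O(N\sqrt T)$ for every constant $\beta_1<1$. We show that this fails for SMMF and recover it for SMMF-WB, adapting their telescoping treatment of momentum. A constant $\beta_2$ causes linear regret even without compression (Reddi, Kale, and Kumar 2018; Heilman and Mohanty 2026). Our Lemma B.3 uses the same forgetting effect, and the second part of Lemma B.2 borrows the device of occasional large gradients from Reddi et al.

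**Error feedback** (Seide et al. 2014; Stich, Cordonnier, and Jaggi 2018) saves compression errors in a dense buffer. ECO (Nikdan et al. 2026) avoids the buffer by moving weight quantization errors into the momentum. Our write-back moves errors in the opposite direction. It is also related to subspace momentum (Nguyen and Nguyen 2024), which applies the discarded component of the gradient directly to the weights.

## 3 SMMF and SMMF-WB

Square-matricization only fixes a shape, so we regard the weights as an $n_1\times n_2$ matrix with $N=n_1n_2$ entries. Powers, roots, quotients and inequalities of matrices are entrywise. We write $\operatorname{av}$ for the mean of the entries, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for entrywise norms. For $H\ge0$, let

$$\|A\|_H^2=\sum_{i,j}H_{ij}A_{ij}^2,\qquad \|A\|_{H,*}^2=\sum_{i,j}A_{ij}^2/H_{ij},$$

with $0/0=0$ and $x/0=\infty$ for $x>0$.

### 3.1 Decompression and Compression

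Let $A\ge0$ have row means $r_i$, column means $c_j$ and mean $s$. Compression followed by decompression returns

$$P(A)_{ij}=r_ic_j/s,\qquad P(0)=0.$$

The map $P$ is positively homogeneous and preserves all row and column means.

Let $G_t$ be a subgradient of the convex loss $f_t$ at $W_t$. Starting from $\hat M_0=V_0=0$, and with $\operatorname{sgn}(0)=1$, SMMF computes

$$
\begin{aligned}
M_t&=\beta_{1,t}\hat M_{t-1}+(1-\beta_{1,t})G_t,\qquad \hat M_t=\operatorname{sgn}(M_t)\odot P(|M_t|),\\
V_t&=\beta_{2,t}P(V_{t-1})+(1-\beta_{2,t})G_t^2 .
\end{aligned}\tag{1}
$$

Here $\beta_{1,t}\in[0,1)$, $\beta_{2,1}\in[0,1)$ and $\beta_{2,t}\in(0,1)$ for $t\ge2$. The weights are updated by

$$W_{t+1}\in\arg\min_{W\in\mathcal F}\Big\{\eta\langle U_t,W\rangle+\tfrac12\|W-W_t\|_{H_t}^2\Big\},\tag{2}$$

with $U_t=M_t$ and $H_t=\sqrt{t(V_t+\epsilon)}$. The set $\mathcal F$ is either compact and convex or the whole space.

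On the whole space, (2) is the step $W_t-(\eta/\sqrt t)M_t/\sqrt{V_t+\epsilon}$ of Park and Lee's Algorithm 1. On a cube, it is that step followed by clipping. We allow $\epsilon=0$. If $V_{t,ij}=0$, then $G_{t,ij}=0$ and all earlier gradients vanish on row $i$ or on column $j$. Hence $M_{t,ij}=0$, and we take the step in that entry to be zero.

Condition (a) can fail at the second step under every schedule. If $G_1$ is the $2\times2$ identity and $G_2=0$, then $2V_{2,11}=\beta_{2,2}V_{1,11}<V_{1,11}$.

### 3.2 Write-Back

Fix $\beta\in[0,1)$. Let $H_t\ge0$ be any preconditioners with $H_{t,ij}>0$ whenever $G_{t,ij}\neq0$. Let $\underline H_t$ be a matrix known in round $t$ with $0\le\underline H_t\le\min\{H_t,H_{t+1}\}$. For nondecreasing preconditioners, take $\underline H_t=H_t$.

**Algorithm 1 (SMMF-WB).** Set $Z_0=0$. In round $t$:

1. Compute $M_t=\beta Z_{t-1}+(1-\beta)G_t$.
2. Set $Z_t=\omega_t\operatorname{sgn}(M_t)\odot P(|M_t|)$, where $\omega_t$ is the largest number in $[0,1]$ with $\|Z_t\|_{\underline H_t,*}\le\|M_t\|_{H_t,*}$.
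3. Apply (2) with $U_t=M_t+\frac{\beta}{1-\beta}(M_t-Z_t)$.

Without compression, the part $M_t-Z_t$ would enter later momenta with weights $\beta,\beta^2,\dots$. Step 3 applies their total at once. Step 2 is needed because $P$ can increase a weighted Euclidean norm. If $|M_t|$ has rank one and $\underline H_t=H_t$, then $U_t=Z_t=M_t$, which is ordinary momentum.

### 3.3 Memory and Time Complexity

The scalar $\omega_t$ is absorbed into the stored row vector. Thus $Z_t$ occupies $N$ bits and $n_1+n_2$ real numbers, exactly as $\hat M_t$ does. The two norms and the correction take $O(N)$ time.

## 4 Regret Bound Analysis

For a comparator $W^*\in\mathcal F$, let $R(T)=\sum_{t\le T}(f_t(W_t)-f_t(W^*))$. Suppose that $\|W_t-W^*\|_\infty\le D$ for $t\le T+1$, and that $\|G_t\|_F\le g\sqrt N$ with $g>0$.

Put $\rho_1=1$ and $\rho_t=t\beta_{2,t}/(t-1)$ for $t\ge2$. The following two numbers depend only on the schedule:

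$$\Gamma=\sum_{t\le T}|\log\rho_t|,\qquad \kappa=\max_{t\le T}\frac1{t(1-\beta_{2,t})}.$$

Also let

$$Q=\max_{t\le T}\,t\operatorname{av}(V_t)\le g^2T,\qquad \Lambda=\log\big(1+\min\{T,g/\sqrt\epsilon\}\big).$$

Since $\operatorname{av}(V_t)$ is an ordinary moving average of $\|G_t\|_F^2/N$, none of these quantities involves a compression error.

**Theorem 4.1.** *For all schedules as in Section 3.1, all $\eta>0$ and all $\epsilon\ge0$, SMMF satisfies*

$$R(T)\le\Big(\frac{D^2}{\eta}+\kappa\eta\Big)(4\Lambda+4\Gamma+3)N\sqrt Q+\frac{D^2N\sqrt{\epsilon T}}{2\eta}+2D\sum_{t\le T}\beta_{1,t}\max_{\tau\le t}\|G_\tau\|_1$$

*(proof in Appendix A).*

For $\beta_{2,t}=1-1/t$ we have $\Gamma=0$, $\kappa=1$ and $N\sqrt Q=(N\sum_t\|G_t\|_F^2)^{1/2}$. This is the data-dependent quantity in Park and Lee's bound, now with an explicit coefficient. For fixed $\epsilon>0$, the regret is $O(N\sqrt T)$ whenever $\sum_{t\le T}\beta_{1,t}=O(\sqrt T)$.

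To state the lower bounds, take $\mathcal F=[-1,1]^{n_1\times n_2}$ and $W_1=0$. Let $\mathcal R(T)$ be the supremum of the regret of SMMF over all comparators and all convex losses with $\|G_t\|_\infty\le1$. Write $B_T=\sum_{t\le T}\beta_{1,t}$.

**Theorem 4.2.** *Fix $\eta>0$, $\beta\in[0,1)$ and $\gamma\in[-1,0)$, and let $\beta_{2,t}=1-t^\gamma$. For all $n_1,n_2\ge2$, $T\ge1$, $0\le\epsilon\le10^{-4}$ and all schedules $\beta_{1,t}\in[0,\beta]$,*

$$\mathcal R(T)=\Theta\big(NB_T+N\varphi(T)\big),\qquad
\varphi(T)=\begin{cases}\sqrt T\log\big(1+\min\{T,\epsilon^{-1/2}\}\big),&\gamma=-1,\\ T^{3/2+\gamma},&-1<\gamma<-\frac12,\\ T,&-\frac12\le\gamma<0.\end{cases}$$

*The implied constants depend only on $\eta,\beta,\gamma$. Moreover, if $\gamma=-1$ and $\epsilon=0$, then $\mathcal R(T)\ge cN\sqrt T\log T$ for all $\eta>0$ and $T\ge T_0$, where $c>0$ and $T_0$ depend only on $\beta$ (proof in Appendix B).*

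The theorem has three consequences.

- Sublinear regret holds if and only if $\gamma<-1/2$ and $B_T=o(T)$. The values $\gamma=-0.8$ and $\gamma=-0.5$ recommended by Park and Lee give $\Theta(NT^{0.7})$ and $\Theta(NT)$ under their geometric schedule for $\beta_{1,t}$.
- Regret $O(N\sqrt T)$ holds if and only if $\gamma=-1$, $\epsilon>0$ and $B_T=O(\sqrt T)$, where $\epsilon$ is regarded as fixed.
- Since AdamNC has regret $O(N\sqrt T)$ with constant momentum, both $B_T$ and the logarithm are caused by factorization.

The failure of constant momentum does not require changing losses. Lemma B.1 exhibits a fixed convex quadratic on which SMMF drives some weights from their optimal values to the boundary.

For SMMF-WB, set $H_0=0$ and define

$$\mathcal V=\sum_{t\le T}\|(H_t-H_{t-1})_+\|_1,\qquad \mathcal S=\sum_{t\le T}\|G_t\|_{H_t,*}^2 .$$

The standard regret bound without momentum is $D^2\mathcal V/(2\eta)+\eta\mathcal S/2$.

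**Theorem 4.3.** *For every $\beta\in[0,1)$ and all preconditioners as in Section 3.2, SMMF-WB satisfies*

$$R(T)\le\frac{D^2\mathcal V}{2\eta}+\frac{\eta\,\mathcal S}{2(1-\beta)^2}$$

*(proof in Appendix C).*

**Corollary 4.3.1.** *Let $\mathcal F$ have $\ell_\infty$-diameter at most $D$.*

*(i) Compute $V_t$ by (1) with $\beta_{2,t}=1-1/t$, and replace $\epsilon$ by $\operatorname{av}(V_t)$. That is, take*

$$H_t^2=t\big(V_t+\operatorname{av}(V_t)\big),\qquad \underline H_t^2=t\big(\min\{V_t,P(V_t)\}+\operatorname{av}(V_t)\big).$$

*With $\eta=\sqrt{5/2}\,(1-\beta)D$, SMMF-WB stores the same state as SMMF and satisfies*

$$R(T)\le\frac{\sqrt{10}\,D}{1-\beta}\sqrt{N\sum_{t\le T}\|G_t\|_F^2}.$$

*(ii) Let $H_t=\underline H_t=\sqrt{\nu_t}$, where $\nu_t$ is nondecreasing and $\nu_t\ge\sum_{\tau\le t}G_\tau^2$. With $\eta=(1-\beta)D/\sqrt2$,*

$$R(T)\le\frac{\sqrt2\,D}{1-\beta}\sum_{i,j}\sqrt{\nu_{T,ij}}.$$

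The order $N\sqrt T$ in (i) is optimal, because independent random signs force expected regret $\Omega(N\sqrt T)$ on the cube for any algorithm. The accumulators of AdaGrad and SM3 satisfy the hypothesis of (ii) (Anil et al. 2019). Their guarantees therefore extend to constant momentum, at a cost of one bit per weight and two vectors.

## 5 Limitations and Discussions

**Scope of the Lower Bounds.** The upper bounds hold with or without projection, given the distance bound $D$. The lower bounds are proved on the cube, and the matching rates concern the power schedules used by SMMF. We do not determine the optimal dependence on $\eta$, $\beta$ and $\gamma$ jointly.

**Adaptivity.** Like Park and Lee's bound, Corollary 4.3.1(i) depends on the total gradient energy. Sensitivity to individual rows or entries requires a preconditioner as in part (ii).

**Practical Performance.** Worst-case losses need not resemble those met in training, so our lower bounds do not conflict with the reported experiments on SMMF. We have not tested SMMF-WB empirically.

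## 6 Conclusion

We proved a regret bound for SMMF that makes no assumption on its compression errors, and we showed that the bound is tight. Factorizing the first momentum costs $N\sum_t\beta_{1,t}$, and factorizing the second costs a logarithmic factor. Write-back and a relative regularization constant remove both costs within the same memory.

## Appendix A: Proof of Theorem 4.1

Put $X_t=tV_t$ and $A_t=t(1-\beta_{2,t})G_t^2$, so that

$$X_t=\rho_tP(X_{t-1})+A_t .$$

Let $r_{t,i}$, $c_{t,j}$ and $s_t$ be the row means, column means and mean of $X_t$. Let $Q_t=\max_{\tau\le t}s_\tau$, so that $Q_t\le g^2t$ and $Q_T=Q$.

For a fixed $t$, write $\tilde r_i=\rho_tr_{t-1,i}$ and $\tilde c_j=\rho_tc_{t-1,j}$, and let $a_i$ be the row means of $A_t$. Because $P$ preserves means,

$$r_{t,i}=\tilde r_i+a_i,\qquad s_t=\rho_ts_{t-1}+\operatorname{av}(A_t),$$

and likewise for columns. In particular $\rho_ts_{t-1}\le s_t$, so

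$$\rho_tP(X_{t-1})_{ij}\ge\tilde r_i\tilde c_j/s_t.\tag{3}$$

Finally, let $\Phi=\sum_{t\le T}\operatorname{av}(A_t/H_t)$.

*Proof of Theorem 4.1.* By convexity, $R(T)\le\sum_t\langle G_t,W_t-W^*\rangle$. We decompose each term as

$$\langle M_t,W_{t+1}-W^*\rangle+\langle G_t,W_t-W_{t+1}\rangle+\beta_{1,t}\langle G_t-\hat M_{t-1},W_{t+1}-W^*\rangle.$$

Lemma A.1 bounds the sum of the first terms. By Young's inequality, the second term is at most

$$\frac\eta2\|G_t\|_{H_t,*}^2+\frac1{2\eta}\|W_t-W_{t+1}\|_{H_t}^2.$$

Since $\|\hat M_t\|_1=\|M_t\|_1$, induction gives $\|\hat M_t\|_1\le\max_{\tau\le t}\|G_\tau\|_1$, which controls the third term. Hence

$$R(T)\le\frac{D^2\mathcal V}{2\eta}+\frac{\eta\mathcal S}2+2D\sum_t\beta_{1,t}\max_{\tau\le t}\|G_\tau\|_1 .$$

We have $\mathcal S\le\kappa N\Phi$. Lemma A.3 gives $\Phi\le(8\Lambda+5\Gamma+4)\sqrt Q$. Lemma A.4, with $e_t=t\epsilon$, then gives

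$$\mathcal V\le N(8\Lambda+7\Gamma+6)\sqrt Q+N\sqrt{\epsilon T}.$$

Substituting these bounds proves the theorem. ∎

**Lemma A.1.** *For any directions $U_t$ and preconditioners $H_t\ge0$, the update (2) satisfies*

$$2\eta\sum_{t\le T}\langle U_t,W_{t+1}-W^*\rangle\le D^2\mathcal V-\|W_{T+1}-W^*\|_{H_T}^2-\sum_{t\le T}\|W_t-W_{t+1}\|_{H_t}^2 .$$

*Proof.* The first-order optimality condition for (2) gives

$$2\eta\langle U_t,W_{t+1}-W^*\rangle\le\|W_t-W^*\|_{H_t}^2-\|W_{t+1}-W^*\|_{H_t}^2-\|W_t-W_{t+1}\|_{H_t}^2 .$$

Sum over $t$, using $\|W_t-W^*\|_{H_t}^2-\|W_t-W^*\|_{H_{t-1}}^2\le D^2\|(H_t-H_{t-1})_+\|_1$. ∎

**Lemma A.2.** *If $u_0=0$ and $0\le u_t\le\sqrt Q$, then*

$$\sum_{t\le T}(u_t-\sqrt{\rho_t}\,u_{t-1})\le(1+\Gamma/2)\sqrt Q.$$

*Proof.* The sum equals $u_T+\sum_t(1-\sqrt{\rho_t})u_{t-1}$, and $1-\sqrt{\rho}\le\frac12|\log\rho|$. ∎

By Jensen's inequality, the lemma applies to $\sqrt{s_t}$, $\operatorname{av}_i\sqrt{r_{t,i}}$ and $\operatorname{av}_j\sqrt{c_{t,j}}$.

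**Lemma A.3.** *If $H_t=\sqrt{X_t+t\epsilon}$, then $\Phi\le(8\Lambda+5\Gamma+4)\sqrt Q$.*

*Proof.* Let $\delta=\max\{1/T,\sqrt\epsilon/g\}$, so that $\Lambda=\log(1+1/\delta)$. Rounds with $Q_t=0$ contribute nothing. For any other round, define

$$p_i=\frac{a_i}{\tilde r_i+a_i+\delta Q_t}.$$

Call row $i$ *heavy* if $\tilde r_i\ge a_i+\delta Q_t$, and *light* otherwise. Then

$$\frac{a_i}{\tilde r_i}\le2p_i\ \text{ for a heavy row},\qquad \frac{a_i}{a_i+\delta Q_t}\le2p_i\ \text{ for a light row}.$$

Define $p_j'$ and heavy and light columns in the same way.

*Heavy rows and columns.* If row $i$ and column $j$ are both heavy, (3) gives

$$\frac{A_{t,ij}}{H_{t,ij}}\le\frac{\sqrt{Q_t}\,A_{t,ij}}{\sqrt{\tilde r_i\tilde c_j}}\le\frac{\sqrt{Q_t}}2\Big(\frac{A_{t,ij}}{\tilde r_i}+\frac{A_{t,ij}}{\tilde c_j}\Big).$$

The first summand has mean at most $\sqrt{Q_t}\,p_i$ along row $i$. The second has mean at most $\sqrt{Q_t}\,p'_j$ along column $j$.

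*Light rows.* We have $H_t^2\ge A_t+t\epsilon$, and $x\mapsto x/\sqrt{x+t\epsilon}$ is concave. Therefore

$$\operatorname{av}_j\frac{A_{t,ij}}{H_{t,ij}}\le\frac{a_i}{\sqrt{a_i+t\epsilon}}\le\frac{a_i}{\sqrt{a_i+\delta^2Q_t}}+\frac{\sqrt{Q_t}}T .$$

To check the last step, note that $t\epsilon\ge\delta^2Q_t$ if $\delta=\sqrt\epsilon/g$. If $\delta=1/T$, use $\sqrt a\le a/\sqrt{a+e}+\sqrt e$ with $e=\delta^2Q_t$.

By Cauchy–Schwarz, $(a_i+\delta Q_t)^2\le(a_i+\delta^2Q_t)(a_i+Q_t)$. Thus

$$\frac{a_i}{\sqrt{a_i+\delta^2Q_t}}\le\frac{a_i}{a_i+\delta Q_t}\Big(\sqrt{Q_t}+\frac{a_i}{2\sqrt{Q_t}}\Big)\le2\sqrt{Q_t}\,p_i+\frac{a_i}{2\sqrt{Q_t}}.$$

Light columns are treated identically. With $\bar p_t=\operatorname{av}_ip_i$ and $\bar p_t'=\operatorname{av}_jp_j'$, the cases combine to give

$$\operatorname{av}(A_t/H_t)\le2\sqrt{Q_t}\,(\bar p_t+\bar p_t')+\frac{\operatorname{av}(A_t)}{\sqrt{Q_t}}+\frac{2\sqrt{Q_t}}T.\tag{4}$$

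*Summation.* Let

$$\psi_t=\operatorname{av}_i\log\Big(1+\frac{r_{t,i}}{\delta Q_t}\Big),$$

with $\psi_t=0$ if $Q_t=0$. Jensen's inequality gives $0\le\psi_t\le\Lambda$. Put $\lambda_t=Q_{t-1}/Q_t\in[0,1]$. We use

$$p_i\le\log\frac{r_{t,i}+\delta Q_t}{\tilde r_i+\delta Q_t},\qquad \log(1+\rho\lambda x)\ge\lambda\log(1+x)-|\log\rho|,$$

where the second inequality holds for $x\ge0$ and $\lambda\in[0,1]$ by concavity. Together they yield

$$\bar p_t\le\psi_t-\lambda_t\psi_{t-1}+|\log\rho_t|.$$

Since $0\le\sqrt{Q_{t-1}}-\lambda_t\sqrt{Q_t}\le\sqrt{Q_t}-\sqrt{Q_{t-1}}$, summation by parts gives

$$\sum_t\sqrt{Q_t}\,\bar p_t\le\sqrt Q\,\psi_T+\Lambda\sum_t\big(\sqrt{Q_t}-\sqrt{Q_{t-1}}\big)+\Gamma\sqrt Q\le(2\Lambda+\Gamma)\sqrt Q .$$

The same bound holds for $\bar p_t'$.

Next, $\operatorname{av}(A_t)/\sqrt{Q_t}\le2(\sqrt{s_t}-\sqrt{\rho_ts_{t-1}})$. By Lemma A.2, these terms sum to at most $(2+\Gamma)\sqrt Q$. The last terms of (4) sum to at most $2\sqrt Q$. Adding the contributions proves the lemma. ∎

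**Lemma A.4.** *Let $H_t=\sqrt{X_t+e_t}$ for scalars $0=e_0\le e_1\le\cdots$. Then*

$$\mathcal V/N\le\Phi+(2+2\Gamma)\sqrt Q+\sqrt{e_T}.$$

*Proof.* Put $Y_t=\sqrt{P(X_t)}$ and $K_t=\sqrt{\rho_t}\,Y_{t-1}$, with $K_0=0$. Then $X_t=K_t^2+A_t$, so

$$\sqrt{K_t^2+e_t}\le H_t\le\sqrt{K_t^2+e_t}+A_t/H_t.$$

Use the upper bound at time $t$ and the lower bound at time $t-1$. This gives

$$(H_t-H_{t-1})_+\le\frac{A_t}{H_t}+(K_t-Y_{t-1})_++(Y_{t-1}-K_{t-1})_++\sqrt{e_t}-\sqrt{e_{t-1}}.\tag{5}$$

Since $\operatorname{av}(K_t)\le\sqrt{s_t}$, the second term has mean

$$(1-\rho_t^{-1/2})_+\operatorname{av}(K_t)\le\tfrac12|\log\rho_t|\sqrt Q.$$

For the third term, (3) gives, when $s_t>0$,

$$(Y_t-K_t)_{+,ij}\le\frac{\sqrt{r_{t,i}c_{t,j}}-\sqrt{\tilde r_i\tilde c_j}}{\sqrt{s_t}}\le\frac{\sqrt{c_{t,j}}\,(\sqrt{r_{t,i}}-\sqrt{\tilde r_i})+\sqrt{r_{t,i}}\,(\sqrt{c_{t,j}}-\sqrt{\tilde c_j})}{\sqrt{s_t}}.$$

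Both $\operatorname{av}_j\sqrt{c_{t,j}}$ and $\operatorname{av}_i\sqrt{r_{t,i}}$ are at most $\sqrt{s_t}$. Hence

$$\operatorname{av}(Y_t-K_t)_+\le\operatorname{av}_i\big(\sqrt{r_{t,i}}-\sqrt{\tilde r_i}\big)+\operatorname{av}_j\big(\sqrt{c_{t,j}}-\sqrt{\tilde c_j}\big),$$

which is also true when $s_t=0$. By Lemma A.2, these terms sum to at most $(2+\Gamma)\sqrt Q$. Averaging and summing (5) completes the proof. ∎

## Appendix B: Proof of Theorem 4.2

*Proof.* For the upper bound, apply Theorem 4.1 with $D=2$, $g=\kappa=1$ and $Q\le T$. If $\gamma=-1$, then $\Gamma=0$. If $\gamma>-1$, then for $t\ge2$,

$$|\log\rho_t|\le-\log(1-t^\gamma)\le\frac{t^\gamma}{1-2^\gamma},$$

so $\Gamma+\Lambda=O(T^{1+\gamma})$. Combining this with the trivial bound $R(T)\le2NT$ proves the upper bound.

For the lower bound, Lemma B.1 gives the term $NB_T$ and covers all bounded horizons. For large $T$, Lemmas B.2 and B.3 give the term $N\varphi(T)$. The larger of two lower bounds is at least their average. The last assertion of the theorem is Lemma B.2(ii). ∎

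All three lemmas use one layout. Let $I$ consist of $\lfloor n_1/2\rfloor$ rows and $J$ of $\lfloor n_2/2\rfloor$ columns. Each makes up between a third and a half of its index set. The block $\Omega=I\times J$ has between $N/9$ and $N/4$ entries, and $I^c\times J^c$ has at least $N/4$.

We use linear losses whose gradient equals

- $1$ on $I^c\times J^c$,
- $x_t\in\{0,1\}$ on $I\times J^c$ and $I^c\times J$,
- $y_t\in[-1,1]$ on $\Omega$.

The comparator equals $-1$ outside $\Omega$, so those entries contribute nonnegative regret in every round. By induction, $M_t\ge(1-\beta)G_t\ge0$ outside $\Omega$. Also $\operatorname{av}|M_t|\le1$.

All entries of $\Omega$ evolve identically. We denote their values by $w_t,m_t,\hat m_t,v_t,h_t$. Since SMMF is deterministic, choosing $y_t$ as a function of $w_t$ still defines a fixed sequence of losses.

**Lemma B.1.** *Let $b=(1-\beta)^2/4$. For every schedule $\beta_{2,t}$,*

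$$\mathcal R(T)\ge N/2+bNB_T/9.$$

*If $\beta_{1,t}=\beta>0$ for all $t$, then SMMF fails to minimize the fixed function*

$$f(W)=\sum_{(i,j)\notin\Omega}W_{ij}+\frac{b\beta}2\sum_{(i,j)\in\Omega}W_{ij}^2.$$

*Proof.* Take $x_t=1$, $y_1=0$ and $y_t=-b\beta_{1,t}$ for $t\ge2$. Every row and column mean of $|M_t|$ is at least $(1-\beta)/2$, so $|\hat m_t|\ge b$.

We have $m_1=0$, which is stored with positive sign. If $m_{t-1}\ge0$, then

$$m_t\ge\beta_{1,t}b-(1-\beta_{1,t})b\beta_{1,t}=b\beta_{1,t}^2\ge0 .$$

The stored sign therefore never changes, and $w_t\le0$ for all $t$.

Against the comparator $+1$ on $\Omega$, each entry of $\Omega$ incurs regret at least $b\beta_{1,t}$ in each round $t\ge2$. The other entries incur total regret at least $3N/4$ in round one. This proves the inequality.

For $f$, the gradient on $\Omega$ is $y_t=b\beta w_t$. The same induction gives $y_t\in[-b\beta,0]$ and $m_t\ge b\beta^2$ for $t\ge2$. Since $v_t\le N$ and $\sum_t t^{-1/2}$ diverges, $w_t$ reaches $-1$ in finite time and stays there. Its optimal value is $0$. ∎

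**Lemma B.2.** *Let $\gamma=-1$.*

*(i) For $T\ge100$ and $E=\min\{T,\epsilon^{-1/2}\}$, we have $\mathcal R(T)\ge cN\sqrt T\log(1+E)$ with $c=c(\eta,\beta)>0$.*

*(ii) For $\epsilon=0$ and $T\ge T_0(\beta)$, we have $\mathcal R(T)\ge cN\sqrt T\log T$ with $c=c(\beta)>0$.*

*Proof.* Take $x_t=0$. Let $L\ge1$ and $k_0\ge1$ be integers chosen below, and put $\lambda=(1-\beta)^2/(2L^2)$.

Call round $t$ *active* if $k=T+1-t$ lies in $[k_0,T/2]$. In an active round, put $\theta_t=\lambda k_0/k$ and

$$y_t=\begin{cases}\theta_t,&w_t\ge0,\\-L\theta_t,&w_t<0.\end{cases}$$

In all other rounds, put $y_t=0$. Note that $\theta_t$ increases with $t$ and that $y_tw_t\ge0$.

Fix an active round, so that $t-1\ge T/2$. The means of $|M_{t-1}|$ along rows in $I$ and columns in $J$ are at most $L\theta_t/2$. Its overall mean is at least $(1-\beta)/4$. Hence

$$|\hat m_{t-1}|\le\frac{L^2\theta_t^2}{1-\beta}\le\frac{(1-\beta)\theta_t}{2}.$$

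It follows that $m_t$ has the sign of $y_t$ and

$$\tfrac12(1-\beta)|y_t|\le|m_t|\le|y_t|.\tag{6}$$

Next,

$$\sum_{\tau<t}y_\tau^2\le L^2\lambda^2k_0^2\sum_{j>k}j^{-2}\le\frac{L^2\lambda^2k_0^2}{k}\le\frac{k_0\theta_t}{2}.$$

The means of $X_{t-1}$ along rows in $I$ and columns in $J$ are thus at most $k_0\theta_t/4$. Its overall mean is at least $T/8$. Since $X_t=P(X_{t-1})+G_t^2$,

$$y_t^2\le h_t^2\le y_t^2+\frac{k_0^2\theta_t^2}{2T}+T\epsilon.\tag{7}$$

*(i)* Take $L=1$ and $k_0=\lceil T/\sqrt E\rceil$. Then $k_0^2\ge T$, $\epsilon\le k_0^4/T^4$ and $\theta_t\ge2\lambda k_0/T$. As $\lambda\le1/2$, (7) gives

$$h_t^2\le\frac{k_0^2\theta_t^2}{T}\Big(\frac32+\frac1{4\lambda^2}\Big)\le\frac{k_0^2\theta_t^2}{\lambda^2T}.$$

By (6), the step before clipping has length at least $\eta(1-\beta)\lambda\sqrt T/(2k_0)$. It points toward an endpoint at distance at least one from $w_t$. Therefore

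$$|w_t|+|w_{t+1}|\ge c_1\sqrt T/k_0,\qquad c_1=\min\{1,\eta(1-\beta)\lambda/2\}.$$

Against the comparator $0$, each entry of $\Omega$ has regret

$$\sum_{t\text{ active}}\theta_t|w_t|\ge\frac12\sum_{k_0<k\le T/2}\theta_t\big(|w_t|+|w_{t+1}|\big)\ge\frac{c_1\lambda\sqrt T}2\log\frac{T}{2(k_0+1)}.$$

We have $E\ge100$ and $k_0+1\le1.2\,T/\sqrt E$. The logarithm is thus at least $\log(\sqrt E/2.4)\ge\frac14\log E$, which proves (i).

*(ii)* Take $\ell=\lceil3/(1-\beta)\rceil$, $L=2\ell+1$ and $k_0=\lfloor\sqrt T\rfloor$, with $T$ large enough that $k_0\ge\ell$. By (6) and (7), each active step has length between $\eta/\ell$ and $\eta$ before clipping.

The iterate is $0$ in the first active round and moves up only when it is negative. So $w_t<\eta$ in all active rounds, and every group of $\ell+1$ consecutive active rounds contains a negative $y_t$.

Within such a group, $\theta_t$ varies by a factor of at most two. If $\theta$ is its least value in the group, then

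$$\sum_{\text{group}}y_t\le2\ell\theta-L\theta=-\theta\le-\frac1{2(\ell+1)}\sum_{\text{group}}\theta_t .$$

Partition the active rounds into such groups, with at most $\ell$ rounds left over. Against the comparator $+1$, each entry of $\Omega$ has regret

$$\sum_ty_t(w_t-1)\ge-\sum_ty_t\ge\frac{\lambda k_0}{2(\ell+1)}\log\frac{T}{2k_0}-2\ell .$$

The right side does not depend on $\eta$ and has order $\sqrt T\log T$. ∎

**Lemma B.3.** *Let $-1<\gamma<0$. For all sufficiently large $T$,*

$$\mathcal R(T)\ge cN\min\{T^{3/2+\gamma},T\},$$

*where $c>0$ and the threshold on $T$ depend only on $\eta,\beta,\gamma$.*

*Proof.* We use the entries outside $\Omega$ to control the step size on $\Omega$. Let $a=1/100$ and $d=\eta/\sqrt T$, and take the comparator $-1$ everywhere. In every round, $|y_t|\le a$ and $x_t^2+y_t^2\ge a^2$ will hold.

Let $\xi_t$ and $\chi_t$ be the moving averages of $x_t^2$ and $y_t^2$ with coefficients $\beta_{2,t}$. The means of $V_t$ along rows in $I$ and columns in $J$ lie between $\xi_t/2+\chi_t/3$ and $\max\{\xi_t,\chi_t\}$. Its overall mean lies in $[1/4,1]$.

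Take $T$ large enough that $d\le1/3$ and $\beta_{2,t}\ge1/2$ for $t>T/2$. In those rounds $d\le\eta/\sqrt t\le\sqrt2\,d$. Since $\epsilon\le a^2$, the step size $\sigma_t=\eta/h_t$ on $\Omega$ satisfies the following bounds.

- Always, $v_t\ge a^4/18$, so $\sigma_t\le6d/a^2$.
- If $\xi_{t-1}\le a^2$, then $v_t\le a^2$, so $\sigma_t\ge d/(2a)$.
- If $\xi_{t-1}\ge0.99$, then $v_t\ge1/9$, so $\sigma_t\le5d$.

Put $\ell=\lceil10T^{-\gamma}\rceil$, $p=\lceil4/d\rceil$ and $q=\lfloor10/d\rfloor$. The second half of the horizon contains $n_c=\Omega(\min\{T^{1+\gamma},\sqrt T\})$ disjoint cycles of length $2\ell+p+q$.

Call a cycle *clean* if the sum of $\beta_{1,t}$ over it is at most $a^2/(120d)$. If fewer than half of the cycles are clean, then $B_T=\Omega(n_c/d)$, and Lemma B.1 proves the claim. Assume now that at least half are clean.

Outside clean cycles, play $(x_t,y_t)=(0,a)$, which contributes nonnegative regret. In each clean cycle, play four phases:

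| Phase | Length | $(x_t,y_t)$ |
|---|---|---|
| 1 | $\ell$ | $(0,a)$ |
| 2 | $p$ | $(0,-a)$ |
| 3 | $\ell$ | $(1,0)$ |
| 4 | $q$ | $(1,a)$ |

The product of $\beta_{2,t}$ over $\ell$ rounds is at most $e^{-10}<a^2$. Thus $\xi_{t-1}\le a^2$ throughout phase 2, and $\xi_{t-1}\ge0.99$ throughout phase 4.

Consider a reference iterate that starts the cycle at the true iterate and uses the same $\sigma_t$, but with $y_t$ in place of $m_t$. In phase 2 it rises by at least $d/2$ per round until it reaches $1$. It stays there in phase 3. In phase 4 it falls by at most $5adq\le1/2$.

Since $\operatorname{av}|\hat M_t|\le1$ and $|\Omega|\ge N/9$, we have $|\hat m_t|\le9$. Hence $|m_t-y_t|\le10\beta_{1,t}$. Clipping is 1-Lipschitz, so the true and reference iterates differ by at most

$$\frac{60d}{a^2}\sum_{\text{cycle}}\beta_{1,t}\le\frac12.$$

Consequently $w_t\ge0$ throughout phase 4.

Phases 1 and 3 contribute nonnegative regret. Each entry of $\Omega$ therefore incurs, over the cycle, regret at least

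$$aq-2ap\ge0.02/d-0.03\ge0.01/d .$$

The total is $\Omega(Nn_c/d)$, as required. ∎

## Appendix C: Proofs of Theorem 4.3 and Corollary 4.3.1

*Proof of Theorem 4.3.* Let $\alpha=\beta/(1-\beta)$ and $\mu_t=\|M_t\|_{H_t,*}^2$, with $\mu_0=0$. The choice of $\omega_t$ ensures that

$$\|Z_t\|_{H_t,*}^2\le\mu_t,\qquad\|Z_t\|_{H_{t+1},*}^2\le\mu_t .$$

By convexity of the squared norm, $\mu_t\le\beta\mu_{t-1}+(1-\beta)\|G_t\|_{H_t,*}^2$. In particular, every $\mu_t$ is finite, so $U_t$ vanishes wherever $H_t$ does. Summing over $t$ gives

$$\sum_{t\le T}\mu_t+\alpha\mu_T\le\mathcal S.\tag{8}$$

Steps 1 and 3 of Algorithm 1 give

$$U_t=G_t+\alpha(Z_{t-1}-Z_t),\qquad G_t+\alpha Z_{t-1}=\frac{M_t}{1-\beta}.$$

Consequently,

$$
\begin{aligned}
\langle G_t,W_t-W^*\rangle={}&\langle U_t,W_{t+1}-W^*\rangle+\frac{\langle M_t,W_t-W_{t+1}\rangle}{1-\beta}\\
&+\alpha\big(\langle Z_t,W_{t+1}-W^*\rangle-\langle Z_{t-1},W_t-W^*\rangle\big).
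\end{aligned}
$$

The second line telescopes to $\alpha\langle Z_T,W_{T+1}-W^*\rangle$. By Young's inequality,

$$
\begin{aligned}
\frac{\langle M_t,W_t-W_{t+1}\rangle}{1-\beta}&\le\frac{\eta\mu_t}{2(1-\beta)^2}+\frac{\|W_t-W_{t+1}\|_{H_t}^2}{2\eta},\\
\alpha\langle Z_T,W_{T+1}-W^*\rangle&\le\frac{\eta\beta^2\mu_T}{2(1-\beta)^2}+\frac{\|W_{T+1}-W^*\|_{H_T}^2}{2\eta}.
\end{aligned}
$$

The squared distances cancel against the negative terms in Lemma A.1, leaving

$$R(T)\le\frac{D^2\mathcal V}{2\eta}+\frac{\eta}{2(1-\beta)^2}\Big(\sum_{t\le T}\mu_t+\beta^2\mu_T\Big).$$

Since $\beta^2\le\alpha$, (8) completes the proof. ∎

*Proof of Corollary 4.3.1.* (i) In the notation of Appendix A, we have $\rho_t=1$, $A_t=G_t^2$ and $H_t^2=X_t+s_t$. The sequence $s_t$ is nondecreasing, with $s_T=Q=\sum_t\|G_t\|_F^2/N$. Since $X_{t+1}\ge P(X_t)$, the stated $\underline H_t$ is at most $\min\{H_t,H_{t+1}\}$.

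We have

$$\mathcal S/N=\Phi\le\sum_t\frac{s_t-s_{t-1}}{\sqrt{s_t}}\le2\sqrt Q .$$

Lemma A.4, with $e_t=s_t$, gives $\mathcal V\le5N\sqrt Q$. By Theorem 4.3,

$$R(T)\le\Big(\frac{5D^2}{2\eta}+\frac{\eta}{(1-\beta)^2}\Big)N\sqrt Q,$$

and the stated $\eta$ gives the claim.

(ii) Monotonicity gives $\mathcal V=\sum_{i,j}\sqrt{\nu_{T,ij}}$. Since $\nu_t\ge\sum_{\tau\le t}G_\tau^2$, the same square-root telescoping in each entry gives

$$\mathcal S\le2\sum_{i,j}\Big(\sum_{t\le T}G_{t,ij}^2\Big)^{1/2}\le2\mathcal V.$$

Substituting these bounds and the stated $\eta$ into Theorem 4.3 gives the claim. ∎
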